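# A Torus Criterion for Lipschitz Estimator-Based Safety Filters on Unicycle Robots

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how much of a safe set can be retained by uncertainty estimation-based safety filters on the unicycle model that Daş and Burdick use for a tracked robot. We consider compact smooth safe sets and all Lipschitz, asymptotically time-invariant feedbacks of the pose and the uncertainty estimate, with a positive bound on the estimator noise. Such a feedback can keep a compact set of interior poses safe, for some positive uncertainty bounds, if and only if that set can be enclosed by tori inside the safe set. In that case, a smooth control barrier function does the job. Consequently, the safety margin can be made to vanish with the uncertainty exactly when every boundary component of the safe set has genus at most one. Otherwise, every filter in the class fails from a pose at a fixed distance from the boundary, even under arbitrarily small matched uncertainty. For small uncertainty, we remove this obstruction with either three barriers or one auxiliary angle.

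**Index Terms**—Control barrier functions, fundamental limitations, mobile robots, robust control, uncertainty estimation

## I. Introduction

Ground robots work on terrain that they model poorly, and their constraints often involve heading as well as position. A robot may need to avoid turning broadside on a steep patch, keep a landmark in view, or respect a one-way passage. Its safe set is then a three-dimensional region of poses, which can have a complicated shape.

Control barrier functions (CBFs) enforce such constraints through a quadratic program (QP) [2]. Robust versions use disturbance observers [3], recursive disturbance bounds [4], or backstepping [5]. Daş and Burdick [1] combine a CBF with an estimator of matched and unmatched uncertainty, and test the resulting filter on a tracked robot. Their robustifying terms shrink with the uncertainty bounds. One might therefore expect a good barrier and a good estimator to retain all but a thin layer of any safe set.

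The closest known limitations descend from Brockett's condition [6]. Kvalheim and Koditschek [7], and recently de Sa and Ames [8], give necessary conditions for rendering a *prescribed* set safe. These exclude the unicycle when the set has nonzero Euler characteristic. However, a designer may shrink the set, and an arbitrarily small handle or cavity changes its Euler characteristic. These tests thus leave open how much must be given up.

We settle this question for the robot model of [1], compact smooth safe sets, and Lipschitz, asymptotically time-invariant filters with noisy estimates. The contributions are:

1. We characterize the compact sets of interior poses that can be kept safe under sufficiently small uncertainty: they are those enclosed by tori. The barrier condition of [1] attains all of them, so no filter in the class attains more.
2. We prove that a boundary component of genus two or more forces a loss at a depth independent of the uncertainty bounds. Spheres and tori force no such loss.
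3. We give two repairs for small uncertainty. Three barriers, one of which is selected from the initial pose, always suffice, while two may not. Alternatively, one auxiliary angle gives a margin linear in the disturbance bound.

We use Conley's passage from pseudo-orbits to trapping regions [9], the classical fact that a closed orientable surface nowhere tangent to a plane field consists of tori, and Giroux's theory of convex surfaces [10]. The repairs use a theorem of Gromov [13] and the transverse functions of Morin and Samson [14].

Section II states the problem. Section III proves the criterion, the lower bound, and the repairs. Section IV gives examples, and Section V concludes.

## II. Preliminaries

***Notation:*** The pose space $X=\mathbb R^2\times\mathbb S^1$ has its flat metric. A *domain* is a compact three-dimensional submanifold with smooth boundary, not necessarily connected. It is *toral* if every boundary component is a torus. The safe set $\mathcal C\subset X$ is a connected domain, and the *depth* of $x\in\mathcal C$ is its distance to $\partial\mathcal C$. Homology has real coefficients, and $\chi$ is the Euler characteristic.

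### A. Robot Model and Robust Barrier Condition

Let $x=(p,\theta)$, $\tau=(\cos\theta,\sin\theta)$, and $n=(-\sin\theta,\cos\theta)$. The robot is

$$\dot x=\hat g(x)u+\Delta(t),\qquad \hat g(x)u=(v\tau,\omega),\tag{1}$$

where $u=(v,\omega)$ lies in a convex polytope $U\supset[-\bar u,\bar u]^2$ with $\bar u>0$. The estimator of [1], with gain $\Lambda\succ0$ and noise $s_n$, satisfies

$$\dot{\hat\Delta}=\Lambda(\Delta-s_n-\hat\Delta),\qquad\hat\Delta(0)=0.\tag{2}$$

**Assumption 1.** The admissible signals are those with $\|\Delta\|\le\delta_b$, $\|\dot\Delta\|\le\delta_L$, and $\|s_n\|\le\bar s_n$. All three bounds are positive.

In terms of the total input, the robust CBF condition of [1, Theorem 3] is

$$L_{\hat g}h\,u+\nabla h\,\hat\Delta-\|\nabla h\|\bar e\ge-\alpha(h).\tag{3}$$

Here $\alpha$ is a fixed extended class-$\mathcal K_\infty$ function, and the estimation error bound $\bar e(t)$ converges as $t\to\infty$. Both $\bar e$ and $\hat\Delta$ tend uniformly to zero with the three bounds.

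### B. Geometry of the Input Directions

In the local coordinates $q=(p\cdot\tau,\ \theta,\ p\cdot n)$,

$$\mathcal D\triangleq\operatorname{Im}\hat g=\ker(dq_3+q_1dq_2).\tag{4}$$

This plane field is spanned by $Y_1=\partial_1$ and $Y_2=\partial_2-q_1\partial_3$. Its lift to the universal cover is the standard contact structure on $\mathbb R^3$, so $\mathcal D$ is tight by Bennequin's theorem [12].

We need Giroux's genericity theorem, tightness criterion, and flexibility theorem in the following form.

**Fact 1** ([10]; see also [11, Sec. 3]). *Let $S$ be an embedded torus in a tight cooriented contact 3-manifold, and let $O$ be a neighborhood of $S$. After an isotopy in $O$, the torus splits into subsurfaces $S_+$ and $S_-$ with these properties.*

1. *Their common boundary $\Gamma$ is a nonempty union of disjoint circles, none of which bounds a disc in $S$.*
2. *Let $Y$ be a vector field on $S$ that crosses $\Gamma$ transversally from $S_+$ to $S_-$. Suppose that, for some area form, $\pm\operatorname{div}Y>0$ in the interior of $S_\pm$. Then a further isotopy in $O$ carries the singular foliation of $Y$ to the one that the contact planes cut on the new surface.*

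In particular, if $Y$ has no zeros, the new torus is nowhere tangent to the contact planes.

### C. Filters and Masked Disturbances

**Definition 1** (Filter). A *filter* is a continuous feedback $u=\mathbf k(t,x,\hat\Delta)\in U$ that is locally Lipschitz in $(x,\hat\Delta)$, uniformly in $t$, and for which $\mathbf k(t,\cdot,0)$ converges locally uniformly as $t\to\infty$.

The controllers of [1] depend on time only through $\hat\Delta$ and $\bar e$. They belong to this class when they are Lipschitz in $(x,\hat\Delta,\bar e)$, after a Lipschitz extension if necessary. A filter need not come from a barrier.

**Definition 2** (Masked disturbance). An admissible disturbance is *masked* if $\Delta(0)=0$ and it is accompanied by the admissible noise $s_n=\Delta$. It is *matched* if $\Delta(t)\in\mathcal D$ along the trajectory.

*Remark 1.* By (2), a masked disturbance leaves $\hat\Delta\equiv0$. Our lower bounds use nothing else about the estimator. They apply to any estimator, of any order or gain, whose output stays zero while the residual $\Delta-s_n$ is zero. Matched disturbances are the longitudinal slip and yaw rate errors of the robot model in [1], with zero slip angle.

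**Problem 1.** Call a compact set $Q\subset\operatorname{int}\mathcal C$ *protectable* if, for some positive bounds, some filter keeps every trajectory from $Q$ in $\mathcal C$ under all admissible signals. Determine the protectable sets.

## III. Main Result

We first show that masked disturbances can steer any closed loop slightly in every direction. We then derive the criterion and its consequences.

### A. Steering by Masked Disturbances

Fix a filter and positive bounds. Let $\Omega$ be the union of $\mathcal C$ and a thin open outer collar. Multiply $\mathbf k$ by a smooth cutoff that equals one near $\mathcal C$ and has compact support in $\Omega$. This does not change which trajectories leave $\mathcal C$. Under a masked disturbance,

$$\dot x=F_t(x)+\Delta(t),\qquad F_t=\hat g\,\mathbf k(t,\cdot,0).$$

The fields $F_t$ are uniformly Lipschitz and converge uniformly to a Lipschitz field $F_\infty=\hat g\,\mathbf k_\infty$. Let $\psi^\infty$ be its flow.

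**Lemma 1.** *There exist $T,r,t_0>0$ with the following property. For $t\ge t_0$ and $x\in\mathcal C$, every pose within $2r$ of $\psi^\infty_T(x)$ is reached from $x$ over $[t,t+T]$ under a matched masked disturbance that vanishes near both ends of the interval.*

*Proof.* We first treat the field $F_\infty$ and one point $x$. A rigid motion moves $x$ to $q=0$ and preserves $\mathcal D$ and the metric. Write $F_\infty=G_1Y_1+G_2Y_2$ and $G^0=(G_1,G_2)(0)$. On the unit ball, the $G_i$ are bounded and Lipschitz uniformly in $x$. The constants in $O(\cdot)$ below are independent of $x$ and of the small parameters $\kappa,T,\epsilon$.

Choose smooth functions $\sigma,b_0,b_1,b_2$ on $[0,1]$, constant near the ends, with

$$\sigma(0)=b_i(0)=b_i(1)=0,\quad\sigma(1)=1,\quad\int b_0=1,\quad\int b_1b_2'=-1.$$

Let $J$ be the rotation by $\pi/2$. For $(c,\lambda)\in[-1,1]^2\times[-1,1]$, define

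$$W(s)=\epsilon\big[\kappa\,\sigma(s/T)\,c+\ell_\lambda(s/T)\big],\qquad
\ell_\lambda=\begin{cases}(\lambda b_1,\ b_2),&G^0=0,\\ \lambda b_0\,JG^0/\|G^0\|,&G^0\ne0.\end{cases}$$

Apply $\Delta=\dot W_1Y_1+\dot W_2Y_2$, evaluated along the resulting trajectory. It is matched and vanishes near both ends. The speed is bounded, so for fixed $T$ and small $\epsilon$ it is admissible and can be masked.

Let $q$ and $\tilde q$ be the undisturbed and disturbed solutions. Put $\eta=(\tilde q_1-q_1,\tilde q_2-q_2)$ and $\zeta=\tilde q_3-q_3+q_1\eta_2$. Both solutions are tangent to $\mathcal D$, so (4) gives

$$\dot\zeta=\dot q_1\eta_2-\dot q_2\eta_1-\eta_1\dot\eta_2.\tag{5}$$

Gronwall's inequality gives $\tilde q-q=O(\epsilon)$ and $q=O(T\|G^0\|)$. Hence

$$\dot\eta=\dot W+O(\epsilon),\qquad\eta=W+O(T\epsilon),\qquad(\dot q_1,\dot q_2)=G^0+O(T\|G^0\|).$$

In particular, $\eta(T)/(\kappa\epsilon)=c+O(T/\kappa)$. Integrating (5) yields

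$$\frac{\zeta(T)}{\epsilon^2}=\lambda+O(\kappa+T)\quad\text{if }G^0=0,$$

$$\frac{\zeta(T)}{\epsilon T\|G^0\|}=\lambda+O(\kappa+T)+O\Big(\frac{\epsilon}{T\|G^0\|}\Big)\quad\text{if }G^0\ne0.$$

Choose $\kappa$ and then $T$, both independently of $x$, and finally $\epsilon$, so that these normalized coordinates of $\tilde q(T)$ differ from $(c,\lambda)$ by at most $1/4$ in each entry.

Now keep $W$, the $Y_i$, and the normalized coordinates fixed. By continuous dependence, the difference stays below $1/2$ when the initial point varies in a neighborhood of $x$ and $F_\infty$ is replaced by $F_{t+s}$ with $t$ large. By Brouwer's theorem, the endpoint map then covers $[-1/2,1/2]^3$. Thus a fixed neighborhood of $\psi_T^\infty(x)$ is reachable from all points near $x$ at all late times. A finite cover of $\mathcal C$ gives $r$ and $t_0$. ∎

### B. The Torus Criterion

**Theorem 1.** *Consider (1)–(2) under Assumption 1, with the filters of Definition 1. For a nonempty compact $Q\subset\operatorname{int}\mathcal C$, the following are equivalent.*

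- *(a) $Q$ is protectable.*
- *(b) For some positive bounds, some filter keeps every trajectory from $Q$ in $\mathcal C$ under all matched masked disturbances.*
- *(c) There is a toral domain $K\subset\operatorname{int}\mathcal C$ with $Q\subset\operatorname{int}K$.*
- *(d) There are a smooth $h$ with regular value $0$, a smooth $\mathbf k:X\to U$, and $\mu>0$ such that $Q\subset\{h>0\}$, $\{h\ge0\}\subset\operatorname{int}\mathcal C$, and $u=\mathbf k(x)$ satisfies (3) on $\{h\ge0\}$ whenever $\|\hat\Delta\|+\bar e\le\mu$.*

*Proof.* Clearly (a) implies (b).

*(b) ⇒ (c).* Take $T,r,t_0$ from Lemma 1. Approximate $\mathbf k_\infty$ uniformly by a smooth $\tilde{\mathbf k}$ with compact support in $\Omega$. If the approximation is close enough, the flow $\psi$ of $F=\hat g\tilde{\mathbf k}$ satisfies $\operatorname{dist}(\psi_Tx,\psi_T^\infty x)<r$ for all $x$. This flow preserves $\Omega$.

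Let $Q'$ be the image of $Q$ at time $t_0$ without disturbance. Let $R$ consist of $Q'$ and all poses reachable from it at times $t_0+jT$ by concatenating disturbances from Lemma 1. By (b), $R\subset\mathcal C$. For each $x\in R$, the open $r$-ball about $\psi_T(x)$ lies in $R$. Hence $\psi_T(\overline R)\subset\operatorname{int}R$.

It follows that

$$A=\bigcup_{0\le s\le T}\psi_s(\overline R)$$

is a compact subset of $\Omega$, is forward invariant under $\psi$, and satisfies $\psi_T(A)\subset\operatorname{int}A$. Choose a smooth $b:X\to[0,1]$ that equals one on $\psi_T(A)$ and zero outside $A$. Then $b(\psi_sx)=1$ whenever $x\in A$ and $s\ge T$. Define

$$V(x)=\int_0^{3T}b(\psi_sx)\,ds,\qquad\text{so that}\qquad L_FV(x)=b(\psi_{3T}x)-b(x).$$

We have $V\ge2T$ on $A$. Suppose that $V(x)=3T/2$. Then $x\notin A$, so $b(x)=0$. Since $V(x)>T$, some $s\le2T$ has $\psi_sx\in A$, so $b(\psi_{3T}x)=1$. Therefore $L_FV=1$ on this level set.

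Thus $K'=\{V\ge3T/2\}$ is a domain with $Q'\subset\operatorname{int}K'$ and $K'\subset\psi_{-2T}(A)\subset\Omega$. Because $F$ lies in $\mathcal D$, we have $L_{\hat g}V\ne0$ on $\partial K'$. With $\hat g_1,\hat g_2$ the columns of $\hat g$, the field

$$(L_{\hat g_2}V)\,\hat g_1-(L_{\hat g_1}V)\,\hat g_2$$

is tangent to $\partial K'$ and has no zeros there. Each boundary component is closed and orientable, so the Poincaré–Hopf theorem makes it a torus.

It remains to return from $Q'$ to $Q$. Smoothing $F_t$ on $[0,t_0]$, with compact support in $\Omega$, gives a diffeomorphism $\Phi$ of $\Omega$ with $\Phi(Q)\subset\operatorname{int}K'$. Compressing a collar gives a diffeomorphism $\Omega\to\operatorname{int}\mathcal C$ that fixes $Q$. It carries $\Phi^{-1}(K')$ to the required $K$.

*(c) ⇒ (d).* Apply Fact 1 to each boundary torus of $K$, in disjoint neighborhoods that miss $Q$ and $\partial\mathcal C$. Disjoint essential circles on a torus are parallel, and the annuli between them alternate between $S_+$ and $S_-$. Hence there are angular coordinates $(s_1,s_2)$ and an integer $j\ge1$ with $S_+=\{\cos js_1\ge0\}$. The field

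$$Y=\sin(js_1)\,\partial_{s_1}+\partial_{s_2}$$

has no zeros, has divergence $j\cos js_1$, and crosses $\Gamma$ from $S_+$ to $S_-$. By Fact 1 and isotopy extension, we may assume that $\partial K$ is nowhere tangent to $\mathcal D$.

Write $K=\{h\ge0\}$, with $h$ smooth, $0$ a regular value, and $h$ constant outside a compact set. Then $L_{\hat g}h\ne0$ on $\partial K$. For small $c>0$, the feedback $\mathbf k=c(L_{\hat g}h)^\top$ takes values in $U$. The function $c\|L_{\hat g}h\|^2+\alpha(h)$ is positive on $K$, so it is at least $\mu\|\nabla h\|$ there for some $\mu>0$. This gives (3).

*(d) ⇒ (a).* Taking $\hat\Delta=0$ and $\bar e=\mu$ in (3) shows that $\dot h\ge(\mu-\delta_b)\|\nabla h\|$ on $\{h=0\}$. Hence $\{h\ge0\}$ is forward invariant when $\delta_b<\mu$. ∎

*Remark 2.* Positive noise is used to rule out arbitrary filters. For a smooth barrier, (3) alone forces tori: with $\hat\Delta=0$ and $\bar e>0$, it is infeasible at any regular boundary point where $L_{\hat g}h=0$.

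### C. A Lower Bound on Conservatism

For a compact orientable 3-manifold $M$ whose boundary components have genera $g_i$, define

$$\gamma(M)=\sum_i\max\{g_i-1,0\}.$$

The next lemma says that a connected toral domain misses at least this many independent loops.

**Lemma 2.** *If $M$ is connected and $K\subset\operatorname{int}M$ is a connected toral domain, the image of $H_1(K)\to H_1(M)$ has codimension at least $\gamma(M)$.*

*Proof.* Assume $\gamma=\gamma(M)>0$. Cap each spherical boundary component of $M$ with a ball. This changes neither $H_1(M)$ nor $\gamma$, and now $\chi(M)=\chi(\partial M)/2=-\gamma$.

Add to $K$ every component of $\overline{M\setminus K}$ that misses $\partial M$. The result $\hat K$ is connected and toral, so $\chi(\hat K)=0$ and $\chi(M,\hat K)=-\gamma$.

Connectedness gives $H_0(M,\hat K)=0$. Every component of $E=\overline{M\setminus\hat K}$ meets $\partial M$, so excision and Lefschetz duality give $H_3(M,\hat K)\cong H^0(E,\partial M)=0$. Consequently,

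$$\dim H_1(M,\hat K)=\gamma+\dim H_2(M,\hat K)\ge\gamma.$$

Since $\hat K$ is connected, $H_1(M,\hat K)$ is the cokernel of $H_1(\hat K)\to H_1(M)$. The claim follows from $K\subset\hat K$. ∎

**Theorem 2.** *In the setting of Theorem 1, the following hold.*

1. *If $\gamma(\mathcal C)=0$, every compact subset of $\operatorname{int}\mathcal C$ is protectable.*
2. *The loops in a connected protectable set span a subspace of $H_1(\mathcal C)$ of codimension at least $\gamma(\mathcal C)$.*
3. *If $\gamma(\mathcal C)>0$, there is $d>0$, depending only on $\mathcal C$, such that for every filter and all positive bounds, a matched masked disturbance drives some initial pose of depth at least $d$ out of $\mathcal C$.*
4. *In case 3, suppose that $\mathbf k(t,\cdot,0)$ is $L$-Lipschitz on $\mathcal C$. The initial poses of depth at least $d$ that some admissible signals drive out of $\mathcal C$ have volume at least $c\min\{\delta_b,\delta_L,\bar s_n,1\}$, where $c>0$ depends only on $\mathcal C$, $U$, and $L$. Here unmatched disturbances are allowed.*

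*Proof.* 1) Remove from $\mathcal C$ a collar so thin that the given set lies in the interior of what remains. Inside the collar, attach a small handle to each spherical boundary component. The result is toral, and Theorem 1 applies.

2) Apply Lemma 2 to the component of $K$ in Theorem 1(c) that contains the set.

3) Choose a piecewise smooth unit-speed path $\beta:[0,l]\to\operatorname{int}\mathcal C$ whose image $Q$ contains loops spanning $H_1(\mathcal C)$. Choose $0<d<1$ so that $Q$ has depth at least $3d$. By part 2, $Q$ is not protectable, so Theorem 1(b) fails.

4) Let $\rho$ be the stated minimum, and let $\mathcal L$ be the open set of initial poses that can be driven out. The fields $F_t$ have a Lipschitz constant $L'>0$ on $\mathcal C$ that depends only on $L$ and $U$. Choose $T_1\le1/(4L')$ so that undisturbed trajectories move at most $d$ in time $T_1$.

Fix a translation $a$ with $\|a\|\le d$. The undisturbed image of $Q+a$ at time $T_1$ is connected, and its loops span $H_1(\mathcal C)$. Apply the argument of part 3 to this image and the time-shifted filter. We obtain $x\in Q+a$ whose image is then driven out by a masked disturbance.

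Let $\|x'-x\|\le c_1\rho$. On $[0,T_1]$, apply $\Delta=w\,b(t)$ from $x'$, where $w\in\mathbb R^3$, $\|w\|\le2\|x'-x\|$, and $b\ge0$ is a fixed smooth bump of integral one. For small $c_1$, this disturbance can be masked and the trajectory stays in $\mathcal C$. By Gronwall's inequality, its final deviation $D(w)$ from the undisturbed trajectory of $x$ satisfies

$$\|D(w)-(x'-x)-w\|\le\tfrac13\big(\|x'-x\|+\|w\|\big).$$

So $w\mapsto w-D(w)$ maps the ball of radius $2\|x'-x\|$ into itself. A fixed point has $D(w)=0$, and hence $x'\in\mathcal L$.

Taking $c_1\le l/2$, the set $\{s:\beta(s)+a\in\mathcal L\}$ therefore has measure at least $c_1\rho$ for each $a$. Integration over $a$ gives

$$l\cdot\operatorname{vol}\{x\in\mathcal L:\text{depth}(x)\ge d\}\ge\tfrac43\pi d^3c_1\rho.\qquad∎$$

*Remark 3.* The loss that does not vanish is in depth, not volume. A finite union of disjoint interior balls is protectable, because each ball can be enlarged slightly and given a small handle. Such balls can fill all but an arbitrarily small part of the volume of $\mathcal C$.

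### D. Two Ways to Remove the Obstruction

The first repair stores several filters and selects one, once, from the initial pose.

**Theorem 3.** *In the setting of Theorem 1, every compact $Q\subset\operatorname{int}\mathcal C$ is a union of three protectable sets. For some $\mathcal C$ and $Q$, two do not suffice.*

*Proof.* A slightly smaller copy of $\mathcal C$ contains $Q$. It has a handle decomposition with handles of index 0, 1, and 2 only, and with handles of equal index disjoint. Each of the three families is a union of disjoint balls, so it is protectable by Remark 3.

For the second claim, let $\mathcal C\cong\Sigma\times[0,1]$, with $\Sigma$ a closed orientable surface of genus two, and let $Q=\Sigma\times\{1/2\}$. Consider a connected toral domain $K\subset\operatorname{int}\mathcal C$, and let $P$ be the image of $\pi_1(K)$ in $\pi_1(\Sigma)$. Then $K$ lifts to the cover $\Sigma_P\times[0,1]$, and the lift is surjective on $\pi_1$, hence on $H_1$.

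If $\Sigma_P$ were closed, its genus would be at least two, contradicting Lemma 2. It is therefore noncompact, and $P$ is free of finite rank. The lift lies in the interior of a handlebody of genus $\operatorname{rank}P$, obtained by thickening a large compact core of $\Sigma_P$. Lemma 2 gives $\operatorname{rank}P\le1$.

If $Q$ were a union of two protectable sets, the components of the two toral domains would thus give an open cover of $\Sigma$ of multiplicity at most two, whose members have cyclic images in $\pi_1(\Sigma)$. Gromov's vanishing theorem [13] states that a closed oriented $m$-manifold has zero simplicial volume if it has an open cover of multiplicity at most $m$ whose members have amenable images in its fundamental group. A surface of genus two has positive simplicial volume, a contradiction. ∎

The second repair adds a controller state $\phi\in\mathbb S^1$ with $\dot\phi=\nu$. Following the transverse function construction of [14], define the virtual pose

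$$z(x,\phi)=(p+a\tau+bn,\ \theta+\varepsilon\sin\phi),\qquad a=\varepsilon\cos\phi,\quad b=\tfrac{\varepsilon^2}{4}\sin2\phi.$$

Choose $d_0>0$ and a smooth $h$ with $\mathcal C=\{h\ge0\}$ and $\|\nabla h\|\le1$, such that $h$ equals the depth up to depth $d_0$ and is at least $d_0$ beyond it. Set $H=h(z)-2\varepsilon$.

**Theorem 4.** *Let $0<\varepsilon\le\min\{1,d_0/4\}$. Every pose of depth at least $4\varepsilon$ has $H>0$ for all $\phi$, and $H\ge0$ implies $x\in\operatorname{int}\mathcal C$. If $\|\hat\Delta\|+\bar e\le\varepsilon\bar u/10$, the affine constraints*

$$H_x(\hat gu+\hat\Delta)+H_\phi\nu-\|H_x\|\bar e\ge-\alpha(H),\qquad u\in U,\quad|\nu|\le\bar u/\varepsilon\tag{6}$$

*are feasible on $\{H\ge0\}$. If $\delta_b<\varepsilon\bar u/10$, a smooth feedback of $(x,\phi)$ within these input bounds renders $\{H\ge0\}$ forward invariant.*

*Proof.* We have $\|z-x\|<2\varepsilon$, which gives the first statement. Also $\|z_x\|\le1+\sqrt{a^2+b^2}\le2$.

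In the frame $(\tau,n,\partial_\theta)$, the inputs produce the virtual velocity

$$w=\big(v-b\omega+a'\nu,\ \ a\omega+b'\nu,\ \ \omega+a\nu\big),$$

where primes denote derivatives in $\phi$. Since $a^2-b'=\varepsilon^2/2$, this map has the smooth inverse

$$\nu=2(aw_3-w_2)/\varepsilon^2,\qquad\omega=w_3-a\nu,\qquad v=w_1+b\omega-a'\nu.$$

It follows that $|\nu|\le3\|w\|/\varepsilon^2$, $|\omega|\le4\|w\|/\varepsilon$, and $|v|\le5\|w\|/\varepsilon$. The virtual velocity $(\varepsilon\bar u/5)\nabla h(z)^\top/\|\nabla h(z)\|$ is therefore available, and it makes the left side of (6) nonnegative. If $\nabla h(z)=0$, zero input does so.

For invariance, use the smooth choice $(\varepsilon\bar u/5)\nabla h(z)^\top$. On $\{H=0\}$ we have $\|\nabla h(z)\|=1$, so $\dot H\ge\varepsilon\bar u/5-2\delta_b>0$. ∎

Given a nominal controller $\mathbf k_d$, minimizing $\|u-\mathbf k_d(x)\|^2+\varepsilon^2\nu^2$ subject to (6) is a QP with one more variable than that of [1].

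## IV. Examples

### A. Position Constraints and a Ball of Poses

If $\mathcal C$ constrains position only, it is a planar region times $\mathbb S^1$. Its boundary consists of tori, so Theorem 2 finds no obstruction, for any number of obstacles. The familiar look-ahead barrier $h_0(p+\xi\tau)$, of which the wall barrier in [1] is an instance, tilts these tori away from $\mathcal D$.

If $\mathcal C$ is a ball of poses, then $\chi(\mathcal C)=1$, and the tests of [7], [8] forbid making $\mathcal C$ itself strictly invariant. Nevertheless, every smaller concentric ball is protectable. The set certified by (3) can be taken to be a solid torus lying between the two balls.

### B. A Ring Corridor with a One-Way Gate

Let $(\varrho,\varphi)$ be polar coordinates of the position, with $0<R_1\le\varrho\le R_2$. Let $\vartheta=\theta-\varphi-\pi/2$ be the heading relative to the lane. Forbid an arbitrarily small disc of values $(\varphi,\vartheta)$ about $(\pi,\pi)$, across the whole width of the corridor. Thus, at one gate, the robot may not face almost exactly backward.

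After its edges are rounded, $\mathcal C$ is a thickened punctured torus. Its boundary has genus two, and $H_1(\mathcal C)=\mathbb R^2$. On the centerline $\varrho=(R_1+R_2)/2$, consider two circles of initial poses:

- $Q_1=\{\vartheta=0\}$: the robot faces forward, anywhere on the lap.
- $Q_2=\{\varphi=0\}$: the robot stands opposite the gate, with any heading.

Each circle lies in a solid torus and is protectable. Without the gate, their union is protectable too.

With the gate, the union is connected and its loops span $H_1(\mathcal C)$. Hence, for every filter and however small the bounds, a matched masked disturbance drives the robot from some pose of $Q_1\cup Q_2$ into a wall or the forbidden region. Removing an additional small ball from $\mathcal C$, away from these circles, gives $\chi(\mathcal C)=0$ and leaves this conclusion unchanged. The controller of Theorem 4 keeps both circles safe once $\delta_b$ is small.

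## V. Conclusions and Future Work

For the unicycle with a noisy estimator, the barrier condition of [1] attains every compact interior set that any Lipschitz, asymptotically time-invariant filter can protect under sufficiently small uncertainty. These are exactly the sets enclosed by tori. A boundary of genus two or more imposes a loss that no barrier or estimator gain removes, while a small addition of memory does.

Our existence proof gives no estimate of the tolerated uncertainty $\mu$, and the criterion is specific to the three-state model. Quantitative versions, and the corresponding question for cars and trailers, remain open.
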